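\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\pre}{\mathit{prec}}
\newcommand{\jus}{\mathit{just}}
\newcommand{\con}{\mathit{cons}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Bijective Faithful Translations\\
into Justified and Constrained Default Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liberatore stated that rational default logic can be translated into
constrained default logic, and Reiter default logic into both justified
and constrained default logic, so that the extensions are preserved one
to one up to new variables. The theories are finite and propositional,
with a consistent background and one justification per default. The
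translations run in polynomial time provided that the input theory has
extensions and a strongest one is supplied. We obtain all three from one
construction, with a short and self-contained proof. A separate step
shows that the supplied extension may be an arbitrary one.
\end{abstract}

\section{Introduction}

A translation between default logics is \emph{bijective faithful} if it
matches the extensions of its input and output one to one, and matched
extensions say the same about the original variables. Such a translation
preserves the number of extensions as well as the skeptical and credulous
consequences over these variables.

Janhunen~\cite{Jan03} used translations of this kind to compare syntactic
classes of defaults. Delgrande and Schaub~\cite{DS03,DS05} translated
several variants of default logic into Reiter's, and Reiter's into the
rational variant. Translating \emph{into} justified or constrained
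default logic poses a further problem. In these semantics every
successful sequence of defaults grows into an extension, so a simulation
that has gone wrong cannot be discarded. Liberatore~\cite{Lib04} proposed
to let such simulations output an extension known in advance. This gives
a faithful translation, but the known extension may be represented many
times in its result.

The central result of Liberatore's later article~\cite{Lib07} is that a
bijection can be achieved. Given a theory that has extensions and a
formula for a strongest one, polynomial time suffices to translate from
rational to constrained default logic, and from Reiter to justified and
to constrained default logic. The first translation is analyzed through
fifteen lemmas, which include a normal form for the order of the defaults
in a process. The second is a different construction, justified
informally. The third is a composition of the second with yet another
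translation.

This article proves the three results together (Theorem~\ref{main}), for
the same class of theories: finite, propositional, with a consistent
background and single justifications. The proof consists of five short
lemmas and uses only the definitions. Two things make it short. First,
one formula expresses the consistency tests of both Reiter and rational
default logic, so the two need not be treated separately. Second, a
process of the translated theory is decoded as a whole, so its defaults
never have to be reordered. The construction also repairs a gap in the
closure test of~\cite{Lib07}, described in Section~\ref{gap}.
Section~\ref{poly}, which the main proof does not need, removes the
requirement that the given extension be a strongest one.

The ingredients of the construction come from earlier work. We take
from~\cite{Lib07} the switches $a$ and $b$, the marks $z_i$, the
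postponed check of justifications, and the two final defaults, one
producing the known extension and the other assuming its negation. Copies
of the alphabet are used to separate consistency tests
in~\cite{DS03,DS05,Lib04,Lib07}. Detecting an underivable precondition by
a default that has its negation as justification is a device of Delgrande
and Schaub~\cite{DS00}. All our comparisons with~\cite{Lib07} refer to
its arXiv version; we have not consulted the text of the journal version.

\section{Definitions}

\subsection{Default Logics}

We follow the operational presentation of~\cite{AS94,FM94}, in the form
adopted in~\cite{Lib07}. A default $d=\frac{\alpha:\beta}{\gamma}$ has
precondition $\pre(d)=\alpha$, justification $\jus(d)=\beta$ and
consequence $\con(d)=\gamma$, all propositional formulae. A missing
precondition or justification is written $\top$. A default theory
$\langle D,W\rangle$ consists of a finite set of defaults $D$ and a
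consistent formula $W$.

Sequences of defaults never contain repetitions. For a sequence $\Pi$,
we write $\jus(\Pi)$ for the conjunction of its justifications, $\Pi[d]$
for its part before $d$, and
\[
C_\Pi = W\wedge\bigwedge_{d\in\Pi}\con(d).
\]
The sequence is a \emph{process} if $C_\Pi$ is consistent and
$C_{\Pi[d]}\models\pre(d)$ for all $d\in\Pi$. Justifications are tested
in one of two ways.

\begin{description}
\item[Local:] $\Pi$ is \emph{successful} if $C_\Pi\wedge\jus(d)$ is
consistent for each $d\in\Pi$. A default $d$ is \emph{applicable} if
$C_\Pi\models\pre(d)$ and $C_\Pi\wedge\jus(d)$ is consistent.
\item[Global:] $\Pi$ is \emph{successful} if $C_\Pi\wedge\jus(\Pi)$ is
consistent. A default $d$ is \emph{applicable} if $C_\Pi\models\pre(d)$
and $C_\Pi\wedge\jus(\Pi)\wedge\jus(d)$ is consistent.
\end{description}

Reiter~\cite{Rei80} and justified~\cite{Luk88} default logic use the
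local tests; rational~\cite{MT95} and constrained~\cite{DSJ94} default
logic use the global ones. In Reiter and rational default logic, a
successful process is \emph{selected} if no default outside it is
applicable. In justified and constrained default logic, it is selected
if appending one more default never yields a successful process. Since
$D$ is finite, in these last two semantics every successful process is a
prefix of a selected one.

The \emph{extensions} are the deductive closures $\Cn(C_\Pi)$ of the
selected processes $\Pi$; justifications are not part of them. We
identify an extension with any formula equivalent to it. Every extension
is consistent and entails $W$. As in~\cite[Section~4.1]{Lib07}, an
extension is \emph{strongest} if no other extension entails it.

\subsection{Translations}

Two formulae are \emph{var-equivalent} with respect to an alphabet $X$
if they entail the same formulae over $X$~\cite{LLM03}.

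\begin{definition}
A translation of a theory $T$ over $X$ into a theory $T'$ is
\emph{bijective faithful} if every extension of either theory is
var-equivalent, with respect to $X$, to exactly one extension of the
other.
\end{definition}

\section{Strongest-Extension Translations}

Fix a theory $T=\langle\{d_1,\ldots,d_m\},W\rangle$ over $X$, with
$d_i=\frac{\alpha_i:\beta_i}{\gamma_i}$, and a formula $E$ over $X$ for
one of its extensions. There are two cases. In the \emph{Reiter case},
$T$ is read in Reiter default logic and its translation in either
justified or constrained default logic. In the \emph{rational case}, $T$
is read in rational and its translation in constrained default logic.

The translated theory builds a tentative process of $T$. Everything it
derives or assumes in doing so is guarded by one of two new variables $a$
and $b$. It can then stop in two ways. It can \emph{commit}, by deriving
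$a\wedge\neg b$: this releases the consequences, activates the
justifications, and erases the bookkeeping. Or it can \emph{give up}, by
deriving $\neg a\wedge\neg b$ and $E$: this erases the whole attempt.

\subsection{Formal Definition of the Translation}

Assign a fresh copy of the alphabet $X$ to each of
$\alpha_1,\ldots,\alpha_m,\beta_1,\ldots,\beta_m,E$. These copies are
pairwise disjoint, with one exception: \emph{in the rational case,
$\beta_1,\ldots,\beta_m$ all receive the same copy}. The construction
differs between the two cases only in this respect.

We denote by $\alpha_i'$, $\beta_i'$ and $E'$ these formulae rewritten on
their assigned copies. For a formula $F$ over $X$, we denote by $\wh F$
the conjunction of $F$ with its rewritings on all copies. A model of $F$
becomes a model of $\wh F$ when it is repeated on every copy.

Let $a,b,z_1,\ldots,z_m$ be further new variables. The translated theory
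$T'$ has background $\wh W$ and the following $2m+2$ defaults, where
$1\le i\le m$:
\begin{align*}
p_i&=\frac{a\to\alpha_i\;:\;a\to\beta_i'}
          {(a\to\wh{\gamma_i})\wedge(b\to(\beta_i'\wedge z_i))}
&
r_i&=\frac{\top\;:\;a\to\neg\alpha_i'}{b\to z_i}
\\[2ex]
c&=\frac{(a\wedge b)\to\bigwedge_{i=1}^m(\beta_i'\to z_i)\;:\;\neg E'}
        {a\wedge\neg b}
&
s&=\frac{\top\;:\;\top}{\neg a\wedge\neg b\wedge\wh E}
\end{align*}

The default $p_i$ applies $d_i$, while $r_i$ promises that $\alpha_i$
will never be derived. Both set the mark $z_i$. The default $c$ commits,
and requires the justification of every unmarked default to be refuted.
The default $s$ gives up.

The letter $\Pi$ always stands for a sequence of defaults of $T$, and
$\Sigma$ for one of $T'$. We write $O(\Sigma)$ for the sequence obtained
from $\Sigma$ by keeping only the defaults $p_i$ and replacing each with
$d_i$.

\subsection{Preliminary Results}

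A conjunction of formulae on disjoint alphabets is consistent exactly
when each of them is. This allows both semantics of $T$ to be described
by the formula
\[
K_\Pi=\wh{C_\Pi}\wedge\bigwedge_{d_i\in\Pi}\beta_i'.
\]

\begin{lemma}\label{source}
A process $\Pi$ of $T$ is selected if and only if $K_\Pi$ is consistent
and every $d_i\notin\Pi$ satisfies $C_\Pi\not\models\alpha_i$ or
$K_\Pi\models\neg\beta_i'$.
\end{lemma}

\begin{proof}
Split $K_\Pi$ by alphabets. Each part is a copy of the consistent formula
$C_\Pi$, conjoined with a single justification or none in the Reiter
case, and with $\jus(\Pi)$ or nothing in the rational case. So $K_\Pi$ is
consistent exactly when $\Pi$ is successful. For $d_i\notin\Pi$,
conjoining $\beta_i'$ changes only one part. That part becomes a copy of
$C_\Pi\wedge\beta_i$ in the Reiter case and of
$C_\Pi\wedge\jus(\Pi)\wedge\beta_i$ in the rational case, which is the
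formula tested for the applicability of $d_i$.
\end{proof}

The next lemma reads off the preconditions and the success of a sequence
of $T'$.

\begin{lemma}\label{read}
Let $\Sigma$ be a sequence without $s$, and let $\Pi=O(\Sigma)$.
\begin{enumerate}
\item $C_\Sigma\models\pre(p_i)$ if and only if $C_\Pi\models\alpha_i$.
\item If $c\notin\Sigma$, then $C_\Sigma\models\pre(c)$ if and only if
every $d_i\notin\Pi$ satisfies $r_i\in\Sigma$ or
$K_\Pi\models\neg\beta_i'$.
\item If $c\in\Sigma$, then
$C_\Sigma\equiv a\wedge\neg b\wedge\wh{C_\Pi}$. Moreover, $\Sigma$ is
successful if and only if $K_\Pi$ is consistent, $C_\Pi\not\models E$,
and $C_\Pi\not\models\alpha_i$ for all $r_i\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The formula $C_\Sigma\wedge a$ entails $C_\Pi$, which gives one
direction. For the other, take a model of $C_\Pi\wedge\neg\alpha_i$,
repeat it on all copies, and make $a$ true and $b$ false. The result
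satisfies $C_\Sigma$ and falsifies $a\to\alpha_i$.

2. Setting $a$ and $b$ to true turns $C_\Sigma$ into the conjunction of
$K_\Pi$ and the marks $z_i$ such that $p_i\in\Sigma$ or $r_i\in\Sigma$.
This conjunction entails $\beta_i'\to z_i$ if $z_i$ is one of these
marks. Otherwise $z_i$ does not occur in it, and the entailment holds
exactly when $K_\Pi\models\neg\beta_i'$.

3. The equivalence is obtained by setting $a$ to true and $b$ to false.
Under these values, the justifications of $\Sigma$ are $\neg E'$, the
$\beta_i'$ with $d_i\in\Pi$, and the $\neg\alpha_i'$ with $r_i\in\Sigma$.
Global success is therefore the consistency of
\[
K_\Pi\wedge\neg E'\wedge\bigwedge_{r_i\in\Sigma}\neg\alpha_i',
\]
and splitting by alphabets gives the stated conditions. In the Reiter
case no two of these justifications share an alphabet, so local and
global success coincide.
\end{proof}

\subsection{Correspondence of Extensions}

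We first deal with the processes that give up.

\begin{lemma}\label{giveup}
Every selected process of $T'$ contains exactly one of $c$ and $s$. Some
contain $s$, and all of those generate the extension
$\neg a\wedge\neg b\wedge\wh E$.
\end{lemma}

\begin{proof}
The consequences of $c$ and $s$ contradict each other. The formula
$\con(s)$ is consistent, and entails $\wh W$ as well as the consequence
and the justification of every $p_i$ and $r_i$. Hence a process
containing $s$ generates $\con(s)$. For the same reason, appending $s$ to
a process that contains neither $c$ nor $s$ gives a successful process,
so the former is not selected. In particular $[s]$ is a successful
process, and it extends to a selected one.
\end{proof}

The processes that commit correspond to the selected processes of $T$
whose extension does not entail $E$. We prove the two directions in turn.

\begin{lemma}\label{sound}
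If $\Sigma$ is a successful process of $T'$ containing $c$, then
$\Pi=O(\Sigma)$ is a selected process of $T$ and $C_\Pi\not\models E$.
\end{lemma}

\begin{proof}
Since $s\notin\Sigma$, Lemma~\ref{read} applies to $\Sigma$ and its
prefixes. By part~3, $K_\Pi$ is consistent and $C_\Pi\not\models E$. So
$C_\Pi$ is consistent, and part~1, applied to each prefix $\Sigma[p_i]$,
shows that $\Pi$ is a process.

Let $d_i\notin\Pi$. If $r_i\in\Sigma$, then $C_\Pi\not\models\alpha_i$ by
part~3. Otherwise part~2, applied to $\Sigma[c]$, gives
$K_{O(\Sigma[c])}\models\neg\beta_i'$. Since $O(\Sigma[c])$ is a prefix
of $\Pi$, also $K_\Pi\models\neg\beta_i'$. By Lemma~\ref{source}, $\Pi$
is selected.
\end{proof}

\begin{lemma}\label{complete}
If $\Pi$ is a selected process of $T$ and $C_\Pi\not\models E$, then $T'$
has a selected process $\Sigma$ containing $c$ with $O(\Sigma)=\Pi$.
\end{lemma}

\begin{proof}
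List the defaults $p_i$ with $d_i\in\Pi$ in the order of $\Pi$, then all
$r_i$ with $C_\Pi\not\models\alpha_i$, and then $c$. By
Lemmas~\ref{source} and~\ref{read}, this is a successful process. Extend
it to a selected process $\Sigma$.

By Lemma~\ref{sound}, $O(\Sigma)$ is a selected process of $T$, and $\Pi$
is a prefix of it. Suppose some $d_i$ comes right after this prefix. Then
$C_\Pi\models\alpha_i$, and $K_\Pi\wedge\beta_i'$ is consistent because
it follows from the consistent formula $K_{O(\Sigma)}$. This contradicts
Lemma~\ref{source} for $\Pi$. Therefore $O(\Sigma)=\Pi$.
\end{proof}

\begin{theorem}\label{main}
Given a default theory that has extensions and a formula equivalent to a
strongest one, a bijective faithful translation can be computed in
polynomial time from rational to constrained default logic, from Reiter
to justified default logic, and from Reiter to constrained default logic.
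\end{theorem}

\begin{proof}
The theory $T'$ is written down directly from $T$ and $E$, using at most
$2m+1$ copies of the alphabet, so it takes polynomial time to build. By
Lemmas~\ref{giveup}, \ref{sound} and~\ref{complete} and part~3 of
Lemma~\ref{read}, its extensions are exactly
\[
\neg a\wedge\neg b\wedge\wh E
\qquad\text{and}\qquad
a\wedge\neg b\wedge\wh F
\quad\text{for the extensions $F$ of $T$ with $F\not\models E$.}
\]
As $E$ is strongest, these $F$ are all the extensions other than $E$.
Equivalent formulae $F$ give equivalent formulae $\wh F$, so the list has
one entry for each extension of $T$. Each entry entails that extension,
and each model of the extension extends to a model of the entry. The two
are therefore var-equivalent with respect to $X$. Finally, distinct
extensions of $T$ are not var-equivalent, because they are over $X$.
\end{proof}

\subsection{The Role of the Defaults $r_i$}\label{gap}

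The construction in~\cite[Section~4.1]{Lib07} has no counterpart of
$r_i$. Its committing default instead has the conjuncts
$(a\to\alpha_i)\to z_i$ in its precondition. They are meant to require
that $z_i$ be derived whenever $a\to\alpha_i$ is. Deriving the material
implication is however a stronger requirement. Consider $W=\top$ and
\[
d_1=\frac{\top:x}{x},\qquad
d_2=\frac{\top:\neg x}{\neg x},\qquad
d_3=\frac{w:w}{w},
\]
whose extensions are $x$ and $\neg x$. In that construction, at most one
of $d_1$ and $d_2$ is applied in a successful process. Before a final
default is applied, $a\to w$ is therefore not derivable, and neither is
$z_3$. The assignment making $a$, $b$ and $z_3$ false extends to a model
of what has been derived, and it falsifies $(a\to w)\to z_3$. So
committing is impossible, and only the known extension is produced. In
our translation with $E=x$, the process $[p_2,r_3,c]$ produces the other.

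\section{Polysize Translations}\label{poly}

A theory with extensions has finitely many, and hence a strongest one.
This is a formula $C_\Pi$, whose size is linear in that of the theory.
Theorem~\ref{main} thus gives the following consequence, also stated
in~\cite{Lib07}.

\begin{corollary}
In each of the three directions of Theorem~\ref{main}, every theory that
has extensions has a bijective faithful translation of polynomial size.
\end{corollary}

The search for a strongest extension can be avoided, because any given
extension can be made strongest by tagging it.

\begin{lemma}\label{tag}
Given a theory $T$ under the Reiter or the rational semantics and any
extension $E$ of it, one can compute in polynomial time a bijective
faithful translation $T^+$ under the same semantics, together with a
strongest extension of $T^+$.
\end{lemma}

\begin{proof}
Let $y$ be a new variable, and let $G_i$ be $E\wedge\neg\gamma_i$
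rewritten on a fresh copy of $X$, a different one for each $i$. Obtain
$T^+$ by adding to $T$ the defaults
\[
u_i=\frac{\gamma_i:G_i}{\neg y}\quad(1\le i\le m),
\qquad\qquad
v=\frac{E:y}{y}.
\]
All preconditions are over $X$, while the new justifications and
consequences do not mention $X$. The consistency tests for the old and
the new defaults are thus independent. It follows that a process $\Pi^+$
of $T^+$ is selected exactly when its subsequence $\Pi$ of old defaults
is a selected process of $T$ and
\begin{itemize}
\item $u_i\in\Pi^+$ if and only if $C_\Pi\models\gamma_i$ and
$E\not\models\gamma_i$;
\item $v\in\Pi^+$ if and only if $C_\Pi\models E$ and $\Pi^+$ contains no
$u_i$.
\end{itemize}
Every selected process $\Pi$ of $T$ arises in this way: append the new
defaults that these conditions prescribe. Since $E\models W$, some $u_i$
is prescribed exactly when $E\not\models C_\Pi$. Each extension $F$ of
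$T$ therefore gives a single extension of $T^+$, namely $F\wedge\neg y$
if $E\not\models F$, $F\wedge y$ if $F\equiv E$, and $F$ otherwise. Only
$E\wedge y$ entails $y$, so it is a strongest extension.
\end{proof}

Applying Theorem~\ref{main} to $T^+$ and $E\wedge y$, and composing the
two bijections, gives the last result.

\begin{corollary}
Theorem~\ref{main} remains true if the supplied formula is equivalent to
an arbitrary extension of the theory.
\end{corollary}

\section{Conclusions}

The three strongest-extension translations of~\cite{Lib07} are instances
of one construction. Its two versions differ only in whether the
justifications of the original theory share an alphabet. The
correspondence is a bijection because both ways of stopping erase all
marks and all recorded justifications. What remains depends on the
simulated extension and not on the process that reached it.

For a rational input, the construction relies on the global consistency
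test of constrained default logic. It therefore does not settle whether
rational or constrained theories have bijective faithful translations of
polynomial size into Reiter or justified default logic, a question left
open in~\cite{Lib07}.

\end{document}
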